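# Finite time identification of unstable nonlinear systems: the exceptional role of Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of identifying a nonlinear system with finite memory from one trajectory, without stability or mixing. The dynamics belong to a known class of maps that are Lipschitz up to bounded jumps. The noise has i.i.d. symmetric coordinates with Gaussian-like tails: the second derivative of the negative log-density is continuous and has a positive limit. If the noise is not Gaussian, the mean squared error along the observed trajectory obeys the entropy bound of fixed-design regression, up to a factor $T^{o(1)}$. For pseudo-dimension $p$ this gives $pT^{-1+o(1)}$ when the noise law is known or lies in a uniformly analytic family. Knowing only a curvature bound for the log-density adds $T^{-4/5+o(1)}$. The estimator is not computationally efficient. For Gaussian noise, we give a scalar Lipschitz class with memory two and pseudo-dimension at most three on which no estimator is consistent.

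## 1 Introduction

An unstable system often has to be identified from a single run. We study this problem for

$$X_t=f_*(t,Z_t)+\eta_t,\qquad Z_t=(X_{t-m},\dots,X_{t-1}),\qquad 1\le t\le T, \tag{1}$$

where $X_t\in\mathbb R^d$ is observed, $\eta_t$ is not, and $f_*$ lies in a known class $\mathcal F$. The dependence on $t$ allows for known inputs.

For linear systems, least squares has finite time guarantees without mixing [FTM17, SMT+18]. Sarkar and Rakhlin [SR18] allow any combination of stable, marginally stable and explosive eigenvalues, provided the explosive ones have geometric multiplicity one. They also show that least squares is inconsistent for $X_t=1.1X_{t-1}+\eta_t$ in two dimensions. Phillips and Magdalinos [PM13] analyze this failure asymptotically and repair it with instrumental variables. The example raises a general question: does instability make a model class harder to learn, or does it only defeat least squares?

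Nonlinear results restrict the growth of the state. Stable parametric models are treated in [FRS20, SO20]. For expansive link functions, [JKNN21] allow growth rates up to $1+C/T$. General classes are treated under contraction or mixing in [ZSM22, ZT22], and [ZSM22] ask whether mixing can be avoided beyond generalized linear models. The smoothed-data bounds of [BRS24] need one probability measure to dominate all conditional laws of the covariates, with bounded density. The linear-system result of [VSGR26] requires spectral radius at most one.

The difficulty is that an explosive trajectory ranges over a region of exponential size. A net of even a parametric class on this region can have log-cardinality of order $T$. The log-determinant in the self-normalized inequality used by [SR18] has the same problem.

We avoid it by conditioning on the future as well as the past. This idea is Besag's coding method [Bes74]; see [DDDK21] for a related use of conditioning in one-sample estimation. Comparing data with a perturbed copy is the idea of conditional noise-contrastive estimation [CG18]. Non-Gaussianity is known to restore identifiability in noncausal linear autoregressions [BDLR91], and a related phenomenon occurs in additive noise models [HJM+08]. Our use of finite differences descends from proofs of the Darmois–Skitovich theorem [KLR73]. The new step is a quantitative theorem that recovers nonlinear dynamics from two-sided conditional probabilities.

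## 2 Contributions

The following statements use the assumptions of Section 3.

- For non-Gaussian noise, instability costs at most a factor $T^{o(1)}$ over the entropy bound for regression on a fixed design (Theorem 1). The class may be nonparametric, time-varying or discontinuous. The noise law may be unknown, at the price of the entropy of its class.
- We obtain parameter recovery for generalized linear systems with expansive link, any finite memory and any fixed norm bound (Corollary 2).
- With Gaussian noise and memory two, consistency can fail for every estimator (Theorem 2). Hence, among the noise laws considered and for $m\ge2$, all classes of finite pseudo-dimension are learnable exactly when the noise is not Gaussian.

## 3 Notation and Definitions

We take $X_t=0$ for $t\le0$. Unmarked vector norms are Euclidean.

**Assumption 1.** All coordinates of all $\eta_t$ are i.i.d. with density proportional to $e^{-U}$. The function $U$ is even and $C^2$, with $U(0)=0$ and $U''(y)\to\kappa\in(0,\infty)$ as $|y|\to\infty$.

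Examples are symmetric finite Gaussian mixtures, and the sum of a centered Gaussian and an independent bounded symmetric variable. The noise is Gaussian exactly when $U''\equiv\kappa$.

**Assumption 2.** The learner knows classes $\mathcal F\ni f_*$ and $\mathcal U\ni U$. For some $L\ge1$, every $g\in\mathcal F$ is Borel and satisfies

$$\|g(t,z)-g(t,z')\|_\infty\le L(1+\|z-z'\|_\infty).$$

Every $W\in\mathcal U$ is even and $C^2$, with $W(0)=0$ and $|W''|\le K$.

As usual, we assume that selections from these classes can be made measurably. This is automatic for countable classes.

Constants $C$ and $T_0$ depend only on $d,m,L,K,U$, and $C$ may change between occurrences. Throughout, $T\ge T_0$ and $0<\delta<1$. We put

$$\ell=\log(T/\delta),\qquad k=\lceil\sqrt\ell\,\rceil,\qquad r=\log\ell,\qquad G=\exp(\sqrt\ell\log\ell),$$

and write $a\lesssim b$ for $a\le\ell^Cb$.

**Definition 1 (Entropy).** Given $2T$ triples $(t_j,z_j,y_j)$, consider the maps $g\in\mathcal F$ with $\|g(t_j,z_j)-y_j\|_\infty\le\ell$ for all $j$. Give them the distance

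$$\Big(\frac1{2T}\sum_j\|g(t_j,z_j)-g'(t_j,z_j)\|^2\Big)^{1/2}.$$

Let $H_{\mathcal F}(\varepsilon)$ be the supremum, over the triples, of the logarithm of their $\varepsilon$-packing number. Let $H_{\mathcal U}(\varepsilon)$ be the logarithm of the $\varepsilon$-packing number of $\mathcal U$ in the uniform norm on $[-\ell,\ell]$. Set $H=H_{\mathcal F}+H_{\mathcal U}$.

If each coordinate class of $\mathcal F$ has pseudo-dimension at most $p$, where $p\ge1$, we say that $\mathcal F$ has pseudo-dimension at most $p$. Then $H_{\mathcal F}(\varepsilon)\le Cp\log(\ell/\varepsilon)$ for $\varepsilon\le1$ [Hau92].

**Definition 2 (Perturbations and error).** Let $P(a)\subset\mathbb R^d$ be the union of the coordinate segments $[-a,a]e_i$. Let $\mu$ be length measure on the coordinate axes plus a unit atom at zero. Its products are also written $\mu$. Put $\Delta_t(u)=(g-f_*)(t,Z_t+u)$ and

$$\mathcal L(g)=\frac1T\sum_{t=1}^T\|\Delta_t(0)\|^2,\qquad \bar{\mathcal L}(g)=\frac1T\sum_{t=1}^T\Big(\int_{P(1)^m}\|\Delta_t(u)\|\,d\mu\Big)^2.$$

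Thus $\mathcal L$ is the error along the trajectory. The larger quantity $\bar{\mathcal L}$ also measures the error at nearby points.

## 4 Main Results

**Theorem 1.** Suppose Assumptions 1 and 2 hold and the noise is not Gaussian. For every $\varepsilon>0$ there is an estimator $\hat f\in\mathcal F$, depending only on the data and $\mathcal F,\mathcal U,\varepsilon,\delta$, such that for $T\ge T_0$, with probability at least $1-\delta$,

$$\mathcal L(\hat f)\le\bar{\mathcal L}(\hat f)\le e^{C\sqrt\ell\log\ell}\Big(\varepsilon^2+\frac{H(\varepsilon)+1}{T}\Big).$$

Call $\mathcal U$ *uniformly analytic* if its members extend analytically to a common strip around the real axis, with a common quadratic growth bound. One example is the family of sums of a centered Gaussian and an arbitrary independent symmetric variable in $[-1,1]$, with the Gaussian variance in a compact subset of $(0,\infty)$.

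**Corollary 1.** Under the hypotheses of Theorem 1, the following bounds on $\bar{\mathcal L}(\hat f)$ hold with probability at least $1-1/T$.

- If $\mathcal F$ has pseudo-dimension at most $p$, and $U$ is known or $\mathcal U$ is uniformly analytic, the error is at most $pT^{-1+o(1)}$.
- If $\mathcal F$ has pseudo-dimension at most $p$ and only $K$ is known about the noise, the error is at most $(p/T+T^{-4/5})T^{o(1)}$.
- If $H(\varepsilon)\lesssim\varepsilon^{-q}$ for some $q>0$, the error is at most $T^{-2/(2+q)+o(1)}$.

*Proof.* Piecewise Taylor approximation gives $H_{\mathcal U}(\varepsilon)=O(\ell\log^2(\ell/\varepsilon))$ in the analytic case. In general $H_{\mathcal U}(\varepsilon)\le C\ell\varepsilon^{-1/2}$ [KT61]. Take $\varepsilon=1/T$, $T^{-2/5}$ and $T^{-1/(2+q)}$ respectively. ∎

**Remark 1.** When the maps do not depend on $z$, (1) is fixed-design regression. The classical minimax rates $p/T$ and $T^{-2/(2+q)}$ [YB99] show that the exponents in the first and third bounds cannot be improved in general.

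**Corollary 2.** Let $\mathcal F=\{z\mapsto\varphi(Az):\|A\|_{\rm op}\le M\}$, where the known link $\varphi$ acts coordinatewise with difference quotients in $[\gamma,1]$, $\gamma>0$. Then the first two bounds of Corollary 1, under their noise hypotheses, hold for $\gamma^2\|\hat A-A\|_F^2$ with $p=dm$.

*Proof.* For each coordinate $j$ of $z$,

$$\int_{-1}^1\|(\hat A-A)(Z_t+ye_j)\|\,dy\ge\|(\hat A-A)e_j\|.$$

Summing over $j$ gives $\bar{\mathcal L}(\hat f)\ge\gamma^2\|\hat A-A\|_F^2$. ∎

*Proof of Theorem 1.* For a path $x$, define the residuals and the energy

$$\eta_t^g(x)=x_t-g(t,x_{t-m},\dots,x_{t-1}),\qquad E_{g,W}(x)=\sum_{t=1}^T\sum_{i=1}^dW(\eta^g_{t,i}(x)).$$

The trajectory $X$ has density proportional to $e^{-E_{f_*,U}}$. For $m<t\le T$ and $u\in P(\sqrt\ell)^{m+1}$, let $X+_tu$ be the path with $u$ added to $(X_{t-m},\dots,X_t)$. Set

$$\Lambda_t^{g,W}(u)=E_{g,W}(X+_tu)-E_{g,W}(X),\qquad \pi_t^{g,W}(u)=\big(1+e^{-\Lambda_t^{g,W}(u)}\big)^{-1}.$$

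This is the probability that the model assigns to the observed path when choosing between it and its perturbation. A star will denote the true model. We use the norm

$$\|\pi\|^2=\sum_{t=m+1}^T\int_{P(\sqrt\ell)^{m+1}}\pi_t^2\,d\mu .$$

Call $t$ *interior* if $m<t\le T-k$. Let $N_j(g)$ count the pairs $(t,i)$ with $t$ interior and $j\le|\eta^g_{t,i}(X)|<j+1$. Call $g$ *admissible* if:

- **(A1)** $\sum_{t\in I}\|\eta^g_t(X)\|^2\le\ell\log\ell$ for every interval $I$ of at most $k$ times;
- **(A2)** $N_j(g)\le\ell^2(N_i(g)+1)$ for all integers $0\le i\le j$.

The proof has a statistical part and a deterministic part. Only the second needs non-Gaussian noise.

**Proposition 4.1.** There is an estimator $\hat\pi$ such that, with probability at least $1-\delta$, the map $f_*$ is admissible, $\max_t\|\eta_t\|^2\le C\ell$, and

$$\|\hat\pi-\pi^*\|^2\lesssim T\varepsilon^2+H(\varepsilon)+1.$$

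**Proposition 4.2.** Suppose the noise is not Gaussian. On any path for which $f_*$ is admissible and $\max_t\|\eta_t\|^2\le C\ell$, every admissible $g\in\mathcal F$ and every $W\in\mathcal U$ satisfy

$$T\bar{\mathcal L}(g)\le G^C\big(1+\|\pi^{g,W}-\pi^*\|^2\big).$$

These are proved in Appendices B and C. Let $(\hat f,\hat U)$ minimize $\|\pi^{g,W}-\hat\pi\|$, to within one, over admissible $g$ and $W\in\mathcal U$. If no map is admissible, choose arbitrarily. On the event of Proposition 4.1,

$$\|\pi^{\hat f,\hat U}-\pi^*\|\le2\|\hat\pi-\pi^*\|+1.$$

Proposition 4.2 now gives the theorem. ∎

## 5 Inconsistency under Gaussian Noise

**Theorem 2.** Let $d=1$, $m=2$ and $\eta_t\sim N(0,1)$. There is a class $\mathcal F$ of time-invariant $66$-Lipschitz maps, of pseudo-dimension at most three, such that every sequence of possibly randomized estimators satisfies

$$\liminf_{T\to\infty}\ \sup_{f_*\in\mathcal F}\ \mathbb P\big(\mathcal L(\hat f)\ge0.4\big)\ge0.45 .$$

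The bound also holds on average over one fixed prior on $\mathcal F$.

*Proof.* We use all-pass filtering to build one path with two explanations. Let $\lambda=(1+\sqrt5)/2$, so that $\lambda^2=\lambda+1$. Begin with the time-varying maps

$$g_{\sigma,\theta}(t,x',x)=\sigma x+x'+\theta(-\sigma\lambda)^{t-1},\qquad\sigma=\pm1,\quad\theta\in\mathbb R.$$

They lie in an affine space of dimension three, which bounds their pseudo-dimension.

For i.i.d. standard normal $\xi_t$, define

$$X_t=\lambda^2X_{t-2}+\lambda\xi_t,\qquad w_t^\sigma=\sum_{j\ge0}(-\sigma/\lambda)^j\xi_{t+j},\qquad\eta^\sigma_t=\lambda\xi_t-w^\sigma_t .$$

Each $w_t^\sigma$ has variance $\lambda$, and

$$\begin{pmatrix}w^\sigma_t/\sqrt\lambda\\ \eta^\sigma_t\end{pmatrix}=\begin{pmatrix}\lambda^{-1/2}&-\sigma\lambda^{-1}\\ \lambda^{-1}&\sigma\lambda^{-1/2}\end{pmatrix}\begin{pmatrix}\xi_t\\ w^\sigma_{t+1}/\sqrt\lambda\end{pmatrix}.$$

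The matrix is orthogonal. Applying it for $t=T,\dots,1$ shows that $w_1^\sigma/\sqrt\lambda,\eta_1^\sigma,\dots,\eta_T^\sigma$ are i.i.d. standard normal. Next, the sequence

$$v_t=X_t-\eta^\sigma_t-\sigma X_{t-1}-X_{t-2}=\lambda X_{t-2}-\sigma X_{t-1}+w^\sigma_t$$

satisfies $v_1=w_1^\sigma$ and $v_{t+1}=-\sigma\lambda v_t$. So for *both* signs, $X$ is a trajectory of $g_{\sigma,\theta}$, with $\theta=w^\sigma_1$ independent of the noise $\eta^\sigma$.

The two values $y^\pm_t=X_t-\eta_t^\pm$ of the dynamics differ by $w_t^+-w_t^-$. This is a stationary ergodic sequence with variance

$$4\sum_{j\text{ odd}}\lambda^{-2j}=4/\sqrt5.$$

For any estimate, the larger of its two errors is at least $\frac1{4T}\sum_t(y_t^+-y_t^-)^2$, which converges almost surely to $1/\sqrt5>0.4$.

It remains to remove the time dependence. Since $X_t$ and $y_t^\pm$ have standard deviation $O(\lambda^t)$, there is an $M$ such that, with probability at least $0.9$,

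$$|X_t|,\ |y_t^\pm|\le M4^t/8\quad\text{for all }t\ge1. \tag{2}$$

Put $c_t=M4^t$ for $t\ge1$ and $c_0=c_{-1}=0$. Let $\chi$ be the trapezoid equal to one on $[-\frac18,\frac18]$ and zero outside $[-\frac14,\frac14]$. With $[\,\cdot\,]_a$ denoting clipping to $[-a,a]$, let $\mathcal F$ consist of the maps

$$\tilde g_{\sigma,\theta}(x',x)=\sum_{t\ge1}\chi\Big(\frac{x-c_{t-1}}{M4^{t-1}}\Big)\Big(c_t+\big[g_{\sigma,\theta}(t,x'-c_{t-2},x-c_{t-1})\big]_{c_t}\Big).$$

The summands have disjoint supports and are $66$-Lipschitz in the supremum norm. Each value of $\tilde g$ is a fixed nondecreasing function of one value of $g$, so the pseudo-dimension does not increase.

On (2), $X_t+c_t$ is the trajectory of both new systems. Their two failure probabilities therefore sum to at least $0.9-o(1)$. Take the prior with $\sigma$ uniform and $\theta\sim N(0,\lambda)$. ∎

**Corollary 3.** Fix $d\ge1$, $m\ge2$ and a known noise law satisfying Assumption 1. The following are equivalent, where classes are required to satisfy Assumption 2.

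1. The noise is not Gaussian.
2. Every class of finite pseudo-dimension admits estimators with $\mathcal L\to0$ in probability for each $f_*$.
3. Every such class admits estimators with $\mathcal L\le T^{-1+o(1)}$ with probability at least $1-1/T$, uniformly in $f_*$.

*Proof.* Corollary 1 gives $1\Rightarrow3$, and $3\Rightarrow2$ is clear. For Gaussian noise, rescale the class of Theorem 2 and set its additional coordinates to zero. By dominated convergence, statement 2 would contradict the bound for the fixed prior. ∎

## 6 Discussion

Under Assumptions 1 and 2, instability prevents learning at nearly the fixed-design rate only if the noise is exactly Gaussian. For example, add to Gaussian noise an independent random sign of any fixed positive amplitude. Even if the signs are not recorded, the class of Theorem 2 becomes learnable at rate $T^{-1+o(1)}$.

The constants in Theorem 1 must therefore deteriorate as the noise approaches a Gaussian. They also grow quickly with $m$. We have not optimized them or the factor $G^C$. We do not treat asymmetric noise, Gaussian noise with $m=1$, or efficient computation. Appendix D proves consistency, without a rate, for known noise laws with heavier tails.

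Our error is measured on and near the observed path, whereas [ZSM22, ZT22] use a fresh trajectory. Some such restriction is needed without stability. A run of $X_t=2X_{t-1}+\eta_t$ escapes along one half-line and says nothing about the dynamics far along the other.

## Appendix A. Inequalities for the Noise Density

Let $W$ be any even continuous function, and put $\phi(x,\hat x)=W(\hat x)-U(x)$. In applications, $x$ is a true residual and $\hat x$ is a candidate's residual. The first lemma is the only place where non-Gaussianity is used.

**Lemma A.1.** Suppose $U''\not\equiv\kappa$, where $\kappa=0$ is also allowed. There are $M_0$ and $C$, depending only on $U$, with the following property. If $M\ge M_0$ and $x,\hat x,x',\hat x'\in[-M,M]$, then

$$F(y)=\phi(x+y,\hat x+y)-\phi(x'+y,\hat x'+y)$$

satisfies

$$|F(0)|\le CM^2A,\qquad\text{where }A=\int_{-10M}^{10M}|F(y)-F(0)|\,dy .$$

*Proof.* Choose a smooth, compactly supported probability density $\psi$ with $\gamma=|\int\psi U''-\kappa|>0$. Choose $R_1>0$ so that $|U''(s+y)-\kappa|\le\gamma/6$ for $s\in\operatorname{supp}\psi$ and $y\ge R_1$. Choose $M_0\ge1$ with $\operatorname{supp}\psi+[0,2R_1]\subset[-M_0,M_0]$.

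Write $\nabla_aU(s)=U(s+a)-U(s)$, and set

$$y^*=-\hat x-\hat x'-y,\qquad\alpha=x'-x,\qquad\beta=\hat x+\hat x'-x-x'.$$

Since $W$ and $U$ are even, the terms containing $W$ cancel in the following sum:

$$F(y)+F(y^*)=-\nabla_\alpha\nabla_\beta U(x+y).$$

Let $a=|\alpha|\le2M$, $b=|\beta|\le4M$ and $J=\nabla_a\nabla_bU$. The right side equals $\pm J(y+y_0)$ for some $|y_0|\le7M$. If $|y+y_0|\le M_0$, then $|y|,|y^*|\le10M$. Hence, for a constant $c$ with $|c|=2|F(0)|$,

$$\int_{-M_0}^{M_0}|J-c|\le2A. \tag{3}$$

Since $|J|\le\|U''\|_\infty ab$, it suffices to prove $ab\le CM^2A$.

Assume $ab>0$, and put $n=\lceil R_1/a\rceil$ and $n'=\lceil R_1/b\rceil$. Telescoping gives

$$\sum_{i=0}^{n-1}\sum_{j=0}^{n'-1}J(s+ia+jb)=\nabla_{na}\nabla_{n'b}U(s).$$

Integrate against $\psi''$, which annihilates constants. By (3), the left side has absolute value at most $Cnn'A$. The right side becomes

$$\int\psi(s)\big[U''(s)-U''(s+na)-U''(s+n'b)+U''(s+na+n'b)\big]ds,$$

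which has absolute value at least $\gamma/2$. Multiplying by $ab$ gives $ab\le C(R_1+a)(R_1+b)A\le CM^2A$. ∎

Recall that $r=\log\ell$, and define

$$\omega(x,\hat x)=\int_{-r}^r|\phi(x+y,\hat x+y)-\phi(x,\hat x)|\,dy .$$

Evenness gives $\omega(-x,-\hat x)=\omega(x,\hat x)$.

**Lemma A.2.** Let $x,\hat x,x',\hat x'\in[-\ell,\ell]$ and $|\hat x-\hat x'|\le r$. Put $\bar\omega=\omega(x,\hat x)+\omega(x',\hat x')$. Then

$$|(x-\hat x)-(x'-\hat x')|\le\bar\omega,\qquad|\phi(x,\hat x)-\phi(x',\hat x')|\le C\ell\,\bar\omega .$$

*Proof.* Since $\kappa>0$, there is a constant $h\ge1$ with $U'(y+h)-U'(y)\ge1$ for all $y$. Put $\Delta=x-\hat x$, $\Delta'=x'-\hat x'$ and

$$B(z)=U(z+\Delta)-U(z+\Delta')+\phi(x,\hat x)-\phi(x',\hat x').$$

The intervals of radius $r$ about $\hat x$ and $\hat x'$ meet in an interval $I$ of length at least $r\ge h+1$. Substituting $z=\hat x+y$ and $z=\hat x'+y$ in the two integrals $\omega$ gives $\int_I|B|\le\bar\omega$.

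By the choice of $h$, $|B(z+h)-B(z)|\ge|\Delta-\Delta'|$. Integrating over the first unit interval of $I$ proves the first claim. The second follows because $|U(z+\Delta)-U(z+\Delta')|\le C\ell|\Delta-\Delta'|$ on $I$. ∎

## Appendix B. Estimating the Conditional Probabilities

We prove Proposition 4.1.

### B.1 The true map is admissible

Assumption 1 gives $\mathbb Ee^{c\|\eta_t\|^2}<\infty$ for some $c>0$. By the Chernoff bound, $\sum_{t\in I}\|\eta_t\|^2\le C\ell$ for a given interval of at most $k$ times, except with probability $e^{-2\ell}$. It suffices to check $T$ such intervals. This gives (A1) and the bound on $\max_t\|\eta_t\|$. It also gives $N_j(f_*)=0$ for $j>\ell$.

Each $N_j(f_*)$ is binomial, with mean $\nu_j$, say. The noise density is positive and eventually decreasing, so $\nu_j\le C\nu_i$ for $i\le j$. For each $j\le\ell$, Chernoff bounds give

$$\nu_j/2-C\ell\le N_j\le2\nu_j+C\ell,$$

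except with probability $e^{-2\ell}$. Then $N_j\le C(N_i+\ell)$ for $i\le j$, which implies (A2).

Let $\mathcal E$ be the intersection of these events. Its probability is at least $1-\delta/2$.

### B.2 Reduction to independent bits

Fix a nonzero $u\in P(\sqrt\ell)^{m+1}$, a residue class $\mathcal T$ modulo $2m+1$ in $\{m+1,\dots,T\}$, and a parity $e\in\{0,1\}$. Define

$$S_e=\{z\in\mathbb R^{d(m+1)}:\lfloor\langle z,u\rangle/\|u\|^2\rfloor\equiv e \pmod 2\}.$$

The sets $S_e$ and $S_e+u$ partition the space. So for $t\in\mathcal T$ there is a unique representation

$$(X_{t-m},\dots,X_t)=B_t+Y_tu,\qquad B_t\in S_e,\quad Y_t\in\{0,1\}.$$

Let $X^0$ and $X^1$ be the paths obtained by setting all these bits to zero and to one. Both are observable, and $X^0$ determines $X^1$.

The change of variables $X\mapsto(X^0,Y)$ is a piecewise translation. No term of the energy involves two of the blocks. Consequently, given $X^0$, the bits are independent, with $\mathbb P(Y_t=0\mid X^0)=q_t^*$, where

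$$q_t^{g,W}=\big(1+\exp[E_{g,W}(X^0)-E_{g,W}(X^0+_tu)]\big)^{-1}.$$

When $Y_t=0$, we have $q_t^*=\pi_t^*(u)$.

Consider the maps whose residual coordinates on $X^0$ and $X^1$ all lie in $[-\ell,\ell]$. This subclass is determined by $X^0$ and has the form used in Definition 1. On $\mathcal E$ it contains $f_*$, by Assumption 2.

Take maximal $\varepsilon$-packings of this subclass and of $\mathcal U$. They give at most $e^{H(\varepsilon)}$ vectors $q^{g,W}$. Each $q_t$ involves only the residuals at times $t-m,\dots,t+m$ on the two paths, and $|W'|\le K\ell$ on $[-\ell,\ell]$. So if $f_*$ is in the subclass, one of the vectors, $q^\circ$, satisfies

$$\|q^\circ-q^*\|^2\lesssim T\varepsilon^2.$$

Let $\hat q$ be the vector in the list nearest to $(1-Y_t)_t$, or zero if the list is empty. Put $\xi_t=1-Y_t-q_t^*$. Given $X^0$, Hoeffding's inequality and a union bound show that, with probability at least $1-e^{-x}$, every $q$ in the list satisfies

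$$2\langle\xi,q-q^\circ\rangle\le\sqrt{2(H(\varepsilon)+x)}\,\|q-q^\circ\|.$$

The definition of $\hat q$ gives $\|\hat q-q^*\|^2\le\|q^\circ-q^*\|^2+2\langle\xi,\hat q-q^\circ\rangle$. Together these imply

$$\|\hat q-q^*\|\le\|q^\circ-q^*\|+\sqrt{2(H(\varepsilon)+x)}. \tag{4}$$

For each $t$, exactly one parity gives $Y_t=0$. Let $\hat\pi_t(u)$ be the corresponding $\hat q_t$, and put $\hat\pi_t(0)=1/2$.

Sum the square of (4) over the $2(2m+1)$ choices of $(\mathcal T,e)$ and integrate the tail bound. For each $u$, the variable

$$\mathbf 1_{\mathcal E}\sum_t(\hat\pi_t(u)-\pi^*_t(u))^2$$

then has $L^\ell(\mathbb P)$ norm $\lesssim T\varepsilon^2+H(\varepsilon)+1$. The set of perturbations has measure $\lesssim1$. By Minkowski's integral inequality, the same bound holds for $\mathbf 1_{\mathcal E}\|\hat\pi-\pi^*\|^2$. Markov's inequality, with failure probability $e^{-\ell}\le\delta/2$, completes the proof. ∎

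## Appendix C. Recovering the Dynamics

We prove Proposition 4.2. The energy difference between the two models is a sum of overlapping terms, and the sum is nearly constant under local perturbations. We first show that the individual terms are nearly constant where both models have small residuals. We then carry this backward to all interior times, and finally deduce that the residuals agree.

### C.1 Preliminaries

For a perturbation $w=(w_s)$ of the path, put

$$\phi_t(w)=\sum_{i=1}^d\phi\big(\eta^{f_*}_{t,i}(X+w),\eta^g_{t,i}(X+w)\big).$$

This depends only on $w_{t-m},\dots,w_t$. All perturbations below have entries in $P(\sqrt\ell)$. By (A1) and Assumption 2, all residual coordinates then lie in $[-\ell,\ell]$.

When $t$ is fixed, $(u,v)$ denotes the perturbation equal to $u$ at times $t-m,\dots,t-1$, to $v$ at time $t$, and to zero elsewhere. Let $D_t=\Lambda_t^{g,W}-\Lambda_t^*$. Then $D_t(u,v)=\sum_s[\phi_s(u,v)-\phi_s(0)]$. So for $m<t\le T-m$,

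$$\phi_t(u,v)-\phi_t(u,0)=D_t(u,v)-D_t(u,0)-\sum_{s=t+1}^{t+m}\big[\phi_s(u,v)-\phi_s(u,0)\big]. \tag{5}$$

The logistic function has derivative at least $e^{-|x|}/4$ at $x$, and $|D_t|\lesssim1$. Therefore

$$|D_t|\lesssim\min(1,|D_t|)\le Ce^{|\Lambda_t^*|}\,|\pi_t^{g,W}-\pi_t^*|. \tag{6}$$

Put $Q_t=\int_{P(\sqrt\ell)^{m+1}}|\pi_t^{g,W}-\pi_t^*|\,d\mu$. By Cauchy–Schwarz, $\sum_tQ_t^2\lesssim\|\pi^{g,W}-\pi^*\|^2$.

We repeatedly use the following *integration rule*. Setting some arguments of a nonnegative integrand to zero, or integrating over a bounded number of unused arguments, increases its integral by at most a factor $\ell^C$. This holds because $\mu\{0\}=1$ and $\mu(P(\sqrt\ell))\lesssim1$.

Fix an interior time $t_0$ and put $\bar Q=\max_{t_0\le t\le t_0+k}Q_t$.

### C.2 A window with small residuals

Apply (A1) to both maps and use the pigeonhole principle. This gives a window

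$$(\tau-m,\ \tau+m^2+m]\subset(t_0,\ t_0+k]$$

on which both residuals have norm at most $R$, where $R^2=C\sqrt\ell\log\ell$. Define radii $r_t=R$ for $t\le\tau$ and $r_t=30Lr_{t-1}$ afterward. On the window, $r\le r_t\le CR\le\sqrt\ell$.

In this subsection, the entry at time $s$ ranges over $P(r_s)$. For $\tau<t\le\tau+m^2$, these perturbations satisfy $|\Lambda_t^*|\le CR^2$. By (6),

$$\int|D_t|\,d\mu\le G^C\bar Q. \tag{7}$$

Let $w^{t,j}$ be $w$ with its entries at times $\le t-j$ set to zero. Define

$$h_{t,j}(w)=|\phi_t(w)-\phi_t(w^{t,j})|,\qquad a_{t,j}=\int h_{t,j}\,d\mu(w_{t-m},\dots,w_t).$$

Thus $a_{t,j}$ measures the dependence of $\phi_t$ on lags $j$ and higher, and $a_{t,m+1}=0$. We claim that for $1\le j\le m$ and $\tau<t\le\tau+m^2$,

$$a_{t,j}\lesssim G^C\bar Q+\sum_{s=t+1}^{t+m}a_{s,j+1}. \tag{8}$$

Fix $u$. Let $u'$ be $u$ with its entries at times $\le t-j$ set to zero, and put

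$$F(v)=\phi_t(u,v)-\phi_t(u',v).$$

Then $F(v)=\sum_iF_i(v_i)$, where each $F_i$ has the form in Lemma A.1. Its four residuals are bounded by $R+L(1+r_{t-1})\le r_t/10$. Applying the lemma with $M=r_t/10$ and summing over coordinates bounds $|F(0)|$, and gives

$$\int_{P(r_t)}|F(v)|\,d\mu\lesssim\int_{P(r_t)}|F(v)-F(0)|\,d\mu. \tag{9}$$

Now subtract (5) for $u'$ from (5) for $u$. For $s>t$, the perturbations $(u,v)$ and $(u',v)$ coincide once their entries at times $\le s-j-1$ are set to zero. Hence

$$|F(v)-F(0)|\le\sum_{w}\Big(|D_t(w)|+\sum_{s=t+1}^{t+m}h_{s,j+1}(w)\Big),$$

where $w$ ranges over $(u,v),(u,0),(u',v),(u',0)$. Integrate over $(u,v)$. Then (7), (9) and the integration rule prove (8).

Downward induction on $j$ gives $a_{t,j}\le G^C\bar Q$ for $\tau<t\le\tau+jm$. In particular,

$$a_{t,1}\le G^C\bar Q\qquad(\tau<t\le\tau+m). \tag{10}$$

### C.3 Propagating backward

Now let every entry range over $P(r)$. Define

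$$b_t=\int|\phi_t(u,0)-\phi_t(0)|\,d\mu(u),$$

$$\omega_t(u)=\int|\phi_t(u,v)-\phi_t(u,0)|\,d\mu(v),\qquad\Omega_t=\int\omega_t(u)\,d\mu(u).$$

Here $\omega_t(u)$ is the sum, over coordinates, of the quantity $\omega$ from Appendix A at the two residuals under $(u,0)$. Also $b_t\le a_{t,1}$ for the times in (10).

These perturbations change each true residual by at most $Cr$, and the true residuals are at most $C\sqrt\ell$. So $|\Lambda_t^*|\le C\sqrt\ell\log\ell$ at every time. Integrating (5) and using (6) gives

$$\Omega_t\lesssim G^CQ_t+\sum_{s=t+1}^{t+m}b_s. \tag{11}$$

For a bound in the other direction, join $0$ to $u$ through the points $ju/n$, where $n=\lceil r\rceil$ and $0\le j\le n$. At consecutive points, each residual coordinate of $g$ changes by at most $2L\le r$. The true residual minus the residual of $g$ is $\Delta_t$. Lemma A.2 therefore gives

$$|\phi_t(u,0)-\phi_t(0)|+\|\Delta_t(u)-\Delta_t(0)\|\lesssim\sum_{j=0}^n\omega_t(ju/n).$$

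For $j\ge1$, scaling shows that $\int\omega_t(ju/n)\,d\mu\le n^m\Omega_t$. The term $j=0$ is covered by the integration rule. Thus

$$b_t+\int\|\Delta_t(u)-\Delta_t(0)\|\,d\mu\lesssim\Omega_t. \tag{12}$$

Start from (10), and apply (11) and (12) alternately for $t=\tau,\tau-1,\dots,t_0$. There are at most $k$ steps. Each adds $G^C\bar Q$ to the bound and multiplies it by $\ell^C$. Since $\ell^k\le G^2$, we obtain $\Omega_{t_0}\le G^C\bar Q$. Summing the squares over $t_0$ gives

$$S:=\sum_{t\text{ interior}}\Omega_t^2\le G^C\|\pi^{g,W}-\pi^*\|^2. \tag{13}$$

### C.4 The error bound

Index by $n$ the pairs $(t,i)$ with $t$ interior. Let $x_n$ and $\hat x_n$ be the unperturbed residuals of $f_*$ and $g$. Put $d_n=x_n-\hat x_n$ and $\omega_n=\omega(x_n,\hat x_n)$. Then $\sum_n\omega_n^2\le S$.

Changing the signs of both residuals preserves $|d_n|$ and $\omega_n$, so we may assume $\hat x_n\ge0$. Say that $n$ is in bin $j$ if $j\le\hat x_n<j+1$. This bin has $N_j=N_j(g)$ elements, and only bins $j\le\ell$ are occupied.

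Lemma A.2 has two consequences. If $n$ is in bin zero, comparison with $(-x_n,-\hat x_n)$ gives $|d_n|\le\omega_n$. If $n$ and $n'$ are in adjacent bins, then $|d_n-d_{n'}|\le\omega_n+\omega_{n'}$.

Suppose all bins below $j$ are nonempty. In each bin $i<j$, choose an element whose $\omega$ is at most $\sqrt{S/N_i}$. Chaining through these elements gives, for every $n$ in bin $j$,

$$|d_n|\le\omega_n+2\sum_{i<j}\sqrt{S/N_i}.$$

By (A2), $N_j\le2\ell^2N_i$. So the sum of $d_n^2$ over bin $j$ is $\lesssim S$.

If instead some lower bin is empty, (A2) gives $N_j\le\ell^2$, and bin $j$ contributes $\lesssim1$. Hence

$$\sum_{t\text{ interior}}\|\Delta_t(0)\|^2\lesssim1+S.$$

By (12), $\int_{P(1)^m}\|\Delta_t\|\,d\mu\lesssim\|\Delta_t(0)\|+\Omega_t$ at interior times. At most $m+k$ times remain, and each contributes $\lesssim1$ to $T\bar{\mathcal L}(g)$. Therefore $T\bar{\mathcal L}(g)\lesssim1+S$, and (13) completes the proof. ∎

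## Appendix D. Consistency under Heavier Tails

The next result covers logistic, Student and Cauchy noise.

**Proposition D.1.** Let $U$ be known and satisfy Assumption 1 with $\kappa=0$. Suppose $\mathbb E\|\eta_t\|^\gamma<\infty$ for some $\gamma>0$. If $\mathcal F$ satisfies Assumption 2 and has finite pseudo-dimension, there are estimators for which

$$\frac1T\sum_t\min(1,\|\Delta_t(0)\|^2)\to0$$

in probability, uniformly in $f_*$.

*Proof.* Fix a large $R$ and let $\beta=\mathbb P(\|\eta_t\|>R)$. Use perturbations of the fixed radius $10R(30L)^{m^2+m}$.

Run Section B.2 with residual threshold $T^{2/\gamma}$ and $\varepsilon=T^{-1-2/\gamma}$. With probability tending to one, $f_*$ belongs to all the subclasses. Their entropy is $O(\log T)$ and the approximation error is $O(1)$. Hence $\|\hat\pi-\pi^*\|^2=O_{\mathbb P}(\log T)$.

Minimize $\|\pi^{g,U}-\hat\pi\|$, to within one, over the maps with at most $2\beta T$ residuals of norm above $R$. The true map qualifies with probability tending to one. So the selected $g$ satisfies $\sum_tQ_t^2=O_{\mathbb P}(\log T)$.

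For all but $(m^2+2m)(4\beta T+2)$ times $\tau$, we have $\tau>m$ and both residuals are at most $R$ on the window of Section C.2. For such $\tau$, repeat that section with initial radius $10R$. Every factor now depends on $R$ but not on $T$.

Then apply (5) with $t=\tau$ and $u=0$. For each coordinate, it gives $\omega\le C_R\max_{\tau\le s\le\tau+m^2}Q_s$, where $\omega$ is taken with radius $10R$. Comparing with the reflected residuals, as in Lemma A.2, shows that each coordinate $\Delta\in[-2R,2R]$ of $\Delta_\tau(0)$ satisfies

$$\int_{-9R}^{9R}|U(z+\Delta)-U(z-\Delta)|\,dz\le2\omega .$$

The left side is continuous in $\Delta$. If it vanished at some $\Delta\ne0$, then $U$ would vanish at a multiple of $2|\Delta|$ exceeding $R$. This is impossible for large $R$, because integrability of $e^{-U}$ and boundedness of $U''$ force $U(y)\to\infty$.

By compactness, these times therefore contribute $o_{\mathbb P}(1)$ to the truncated error. The other times contribute at most $4(m^2+2m)\beta+o(1)$. Letting $R\to\infty$ sufficiently slowly with $T$ proves the claim. ∎
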